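# Misspecified Gittins: The Exact M/G/1 Worst Case under Bounded Density Ratios

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

In an M/G/1 queue with unknown job sizes, the Gittins policy minimizes mean response time, provided it is built from the true size distribution. Ramakrishna, Harlev, and Scully [7] study what happens when it is built from a different one. They prove two guarantees, both valid at every load $\rho<1$.

(a) If the assumed density $p_2$ and the true density $p_1$ satisfy $\beta p_1\le p_2\le\alpha p_1$, then mean response time is at most $\kappa^2$ times optimal, where $\kappa=\alpha/\beta$.

(b) If the true distribution has $k$ support points, each of mass at least $q$, then Gittins built from $O\big(\frac1{q\varepsilon^2}\log\frac k\delta\big)$ samples is within a factor $1+\varepsilon$ of optimal with probability at least $1-\delta$.

Neither guarantee comes with a lower bound. This raises two questions: *how much does a misspecified density really cost, and would another priority rule pay less?*

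### 1.1 Our Work: The Exact Ratio

The function $g(x)=1+(x-1)e^x=\int_0^x te^t\,dt$ increases from $0$ to $\infty$, and $g(1)=1$. For $\kappa\ge1$, define $\ell\le1\le u$ and $R(\kappa)$ by

$$g(\ell)=\frac1\kappa,\qquad g(u)=\kappa,\qquad R(\kappa)=\frac u\ell. \tag{1.1}$$

We prove that **the exact worst-case ratio in (a), over all distributions and loads, is $R(\kappa)$**. From (1.1),

$$R(\kappa)=1+\tfrac2e(\kappa-1)+O\big((\kappa-1)^2\big)\ \text{ as }\kappa\to1,\qquad R(\kappa)\sim\sqrt{\kappa/2}\,\log\kappa\ \text{ as }\kappa\to\infty.$$

The cost of misspecification is therefore sublinear in $\kappa$.

| $\kappa$ | 2 | 10 | 100 |
|---|---|---|---|
| bound $\kappa^2$ of [7] | 4 | 100 | 10,000 |
| exact ratio $R(\kappa)$, rounded | 1.66 | 5.36 | 26.8 |

Our results are as follows.

- The upper bound $R(\kappa)$ holds for all distributions with finite mean (Theorem 2.5). In particular, the exponent $2$ in (a) can be lowered to $2/e$ and no further (Corollary 2.6).
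- Finite-support examples in heavy traffic match the bound. They do so against *every* upper semicontinuous age-based priority rule with first-come-first-served (FCFS) tie-breaking, even one designed with knowledge of $p_2$, $\kappa$, and $\rho$ (Theorem 2.8). In this class, simply trusting $p_2$ gives the best worst-case guarantee.
- At any given load $\rho$, with at most $k\ge2$ support points, the worst-case ratio of misspecified Gittins is $1-\rho+\Theta(\rho\sqrt\kappa\min\{k,1+\log\kappa\})$ (Theorem 2.9).
- In (b), the dependence on $k$ can be removed. For guarantees that hold at all loads, the remaining $\frac1{q\varepsilon^2}\log\frac1\delta$ is order-optimal within the same class of rules (Theorems 2.10 and 2.11).

The proof in [7] compares the true and misspecified priorities age by age. We instead show that misspecified Gittins is *exactly optimal* for a distorted holding cost. That cost is a reweighted mean of a random variable that is no more variable than an exponential. This reduces the problem to a calculation about the exponential distribution, which produces $\ell$ and $u$.

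### 1.2 Related Work: Scheduling with Wrong Information

To our knowledge, $\kappa^2$ is the best previous load-independent bound under the hypothesis in (a). It rests on a theorem of Scully about approximate ranks [9, Theorem 16.5], which Gast, Gaujal, and Obrecht [4] also use to analyze a shifted empirical policy. A sequel [8] to [7] gives finite-sample bounds for arbitrary size distributions.

For a batch of jobs, Moseley et al. [6] use a weaker notion of closeness, which compares tails and lets support points move. They show that Gittins is not robust under it, but that a modified policy is. Ayalon and Cohen [1] find the exact robustness of Smith's rule with predicted processing times. Their model has point predictions and no preemption.

We use several known ideas.

- Lemma 2.2 is the single-job form of the WINE identity [9, 10], and we prove it only for completeness. To our knowledge, applying WINE with a misspecified distribution originates in [8].
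- In finite-state models, the achievable region method [3] shows that priority policies are optimal for suitable costs.
- The comparison with the exponential in Lemma 2.4 is a classical property of "new better than used in expectation" distributions [5].
- The numbers $\ell$ and $u$ are expectiles of the exponential distribution. Expectiles are known to be extreme reweighted means [2].
- Theorem 2.10 measures error through tails, in the spirit of [6, 8].

## 2. RESULTS FOR MISSPECIFIED AND EMPIRICAL GITTINS

Jobs arrive as a Poisson process of rate $\lambda$, with i.i.d. sizes $S>0$ and load $\rho=\lambda\mathbb E[S]\in(0,1)$. Preemption is free, and policies are nonclairvoyant. A *SOAP policy* [12] is given by a *rank function* of a job's age (attained service), and it always serves a job of least rank. Ties are broken FCFS, although our upper bounds do not depend on this choice.

Let $p_1$ (true) and $p_2$ (assumed) be probability densities with respect to a common measure, both with finite mean. For example, they may be PMFs. We assume that their supports have the same supremum $L\le\infty$, so ages lie in $[0,L)$. Write $\bar F_i(a)=\mathbb P_i[S>a]$ and $m_i(a)=\mathbb E_i[S-a\mid S>a]$, and set both to $0$ at $L$. Expectations without a subscript refer to $p_1$. The Gittins rank function of $p_i$ is

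$$r_i(a)=\inf_{a<b\le L}J_i(a,b),\qquad J_i(a,b)=\frac{\int_a^b\bar F_i(t)\,dt}{\bar F_i(a)-\bar F_i(b)}.$$

Taking $b=L$ shows that $r_i\le m_i$.

Let $\mathbb E[T_{1,j}]$ be the mean response time when sizes follow $p_1$ and the rank function is $r_j$. Thus $\mathbb E[T_{1,1}]$ is the optimum. Comparison with processor sharing gives

$$\mathbb E[T_{1,1}]\le\frac{\mathbb E[S]}{1-\rho}. \tag{2.1}$$

Call $p_1$ and $p_2$ *$\kappa$-close* if $\beta p_1\le p_2\le\alpha p_1$ everywhere, for some $0<\beta\le\alpha$ with $\alpha/\beta\le\kappa$. Equivalently, $p_1\propto wp_2$ for a weight function $w$ with values in $[1,\kappa]$. The condition in [7] is written only on the support of $p_1$, but the proof there also needs $p_2$ to vanish outside it.

Our main tool is the optimality of Gittins for age-dependent holding costs.

**Theorem 2.1** (special case of [11, Theorem V.1]). *Suppose each job of age $a$ in the system incurs cost at rate $h(a)>0$. Put $G(a)=\bar F_1(a)h(a)$ and $G(L)=0$. Then always serving a job of largest index*

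$$\nu(a)=\sup_{a<b\le L}\frac{G(a)-G(b)}{\int_a^b\bar F_1(t)\,dt}$$

*minimizes the mean total cost rate among nonclairvoyant policies.*

The theorem presumes that a single-job stopping problem has its usual solution. Namely, for each $y>0$, the quantity $\int_a^b\bar F_1+yG(b)$ is minimized over $b\in[a,L]$ at the first age where $1/\nu\ge y$, or at $L$ if there is none. We check this directly for the cost we use.

We proceed in three steps:

- (Sections 2.1 and 2.2) We find a cost for which $r_2$ is optimal, and we bound that cost.
- (Sections 2.3 and 2.4) We construct matching examples.
- (Section 2.5) We apply the same tools to scheduling from samples.

### 2.1 Misspecified Gittins Minimizes a Distorted Cost

For $a\le t<L$, let $M(a,t)=\sup_{a\le s\le t}r_2(s)$. This is finite, being at most $\mathbb E_2[S]/\bar F_2(t)$. On the event $S>a$, define

$$Y_a=\int_a^S\frac{dt}{M(a,t)}.$$

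Our holding cost is

$$h(a)=\mathbb E_1[Y_a\mid S>a]=\frac1{\bar F_1(a)}\int_a^L\frac{\bar F_1(t)}{M(a,t)}\,dt. \tag{2.2}$$

The first lemma shows that $h\equiv1$ when there is no misspecification.

**Lemma 2.2.** *Fix an age $a$. For each $y>0$, the set $\{t\in[a,L):r_2(t)\ge y\}\cup\{L\}$ has a least element $b_y$. Moreover,*

$$\int_a^L\frac{\bar F_2(t)}{M(a,t)}\,dt=\bar F_2(a). \tag{2.3}$$

*Proof.* Let $X(b)=\int_a^b\bar F_2$. The function $X(b)+y\bar F_2(b)$ is lower semicontinuous on the compact interval $[a,L]$, so it has a least minimizer $b$. Its value at any $t\in[a,b)$ is strictly larger, which gives $r_2(t)\le J_2(t,b)<y$. If $b<L$, minimality gives $J_2(b,b')\ge y$ for all $b'>b$, so $r_2(b)\ge y$. Thus $b_y$ exists and equals $b$.

Now let $\Psi(z)=\min_b\big(zX(b)+\bar F_2(b)\big)$ for $z>0$. This function is concave, with $\Psi(0+)=0$. Right-continuity of $\bar F_2$ gives $\Psi(\infty)=\bar F_2(a)$. Since $X(b_{1/z})$ is a supergradient of $\Psi$ at $z$,

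$$\bar F_2(a)=\int_0^\infty X(b_{1/z})\,dz=\int_a^L\bar F_2(t)\int_0^\infty\mathbf 1\{t<b_{1/z}\}\,dz\,dt.$$

The condition $t<b_y$ holds for $y>M(a,t)$ and fails for $y<M(a,t)$. So the inner integral is $1/M(a,t)$. □

**Lemma 2.3.** *Suppose the cost (2.2) satisfies $0<h_-\le h(a)\le h_+<\infty$ at all ages. Then its index is $\nu=1/r_2$, and at every load,*

$$\mathbb E[T_{1,2}]-\mathbb E[S]\le\frac{h_+}{h_-}\big(\mathbb E[T_{1,1}]-\mathbb E[S]\big).$$

*Proof.* Fix $a$. For $a<b\le t$ we have $M(b,t)\le M(a,t)$. Hence

$$G(a)-G(b)\le\int_a^b\frac{\bar F_1(t)}{M(a,t)}\,dt. \tag{2.4}$$

Since $M(a,t)\ge r_2(a)$, this gives $\nu(a)\le1/r_2(a)$.

Conversely, take $y>r_2(a)$, so that $b_y>a$. We have $M(a,t)\le y$ for $t<b_y$, and $M(a,t)=M(b_y,t)\ge y$ for $t\ge b_y$. So (2.4) is an equality at $b=b_y$, and $\nu(a)\ge1/y$. Letting $y\downarrow r_2(a)$ proves $\nu=1/r_2$.

The same facts solve the stopping problem. For all $y>0$ and $b\in[a,L]$,

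$$\int_a^b\bar F_1+yG(b)\ge\int_a^L\bar F_1(t)\min\Big\{1,\frac y{M(a,t)}\Big\}\,dt,$$

with equality at $b=b_y$. By Theorem 2.1, the rank function $r_2$ minimizes the mean cost rate.

By renewal-reward over busy cycles, the mean cost rate is $\lambda$ times the mean cost per job. Suppose a job is served at rate $\sigma(t)\in[0,1]$ during its stay of length $T$. Its cost is

$$\int_0^Sh(a)\,da+\int_0^T(1-\sigma(t))\,h(\text{age at time }t)\,dt.$$

The first term has finite mean and does not depend on the policy. The second lies between $h_-(T-S)$ and $h_+(T-S)$. Comparing the costs under $r_2$ and $r_1$ gives the claim. □

### 2.2 Upper Bound for Arbitrary Distributions

It remains to bound $h$. The key point is that $Y_a$ cannot be very variable under $p_2$, however variable $S$ is.

**Lemma 2.4.** *If $p_1$ and $p_2$ are $\kappa$-close, then $\ell\le h(a)\le u$ at all ages. If they have at most $k$ support points, then also $h(a)\le k$.*

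*Proof.* Fix $a$ and write $Y=Y_a$. In this proof, $\mathbb E'$ and $\mathbb P'$ refer to $p_2$ conditioned on $S>a$. Let $\pi(x)=\mathbb E'[(Y-x)^+]$. By (2.3), $\pi(0)=\mathbb E'[Y]=1$. We claim that

$$\pi(x)\le\mathbb P'[Y>x]\quad\text{for all }x\ge0. \tag{2.5}$$

The map $b\mapsto\int_a^b dt/M(a,t)$ is finite on $[a,L)$ by (2.3). It is also continuous and strictly increasing. If $x$ lies beyond its range, both sides of (2.5) vanish. Otherwise $x$ is the image of some $b$. Applying (2.3) at age $b$ gives

$$\bar F_2(a)\pi(x)=\int_b^L\frac{\bar F_2(t)}{M(a,t)}\,dt\le\int_b^L\frac{\bar F_2(t)}{M(b,t)}\,dt=\bar F_2(b)=\bar F_2(a)\,\mathbb P'[Y>x].$$

This proves (2.5). Because the derivative of $\pi$ is $-\mathbb P'[Y>x]$ almost everywhere, it follows that $\pi(x)\le e^{-x}$.

Now $h(a)=\mathbb E'[wY]/\mathbb E'[w]$, where $w=w(S)\in[1,\kappa]$. Using $\mathbb E'[(x-Y)^+]=x-1+\pi(x)$, we obtain

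$$\begin{aligned}
\mathbb E'[w(Y-u)]&\le\kappa\pi(u)-\big(u-1+\pi(u)\big)\le e^{-u}\big(\kappa-g(u)\big)=0,\\
\mathbb E'[w(\ell-Y)]&\le\kappa\big(\ell-1+\pi(\ell)\big)-\pi(\ell)\le e^{-\ell}\big(\kappa g(\ell)-1\big)=0.
\end{aligned} \tag{2.6}$$

Hence $\ell\le h(a)\le u$.

Finally, suppose $Y$ takes values $y_1<\dots<y_j$ with $j\le k$, and put $y_0=0$. Applying (2.5) at $x=y_{i-1}$ gives $y_i-y_{i-1}\le1$. So $Y\le k$, and thus $h(a)\le k$. □

**Theorem 2.5** (Upper bound). *Let $p_1$ and $p_2$ be $\kappa$-close distributions with finite mean. At every load $\rho<1$,*

$$\frac{\mathbb E[T_{1,2}]}{\mathbb E[T_{1,1}]}\le1-\rho+\rho R(\kappa)\le R(\kappa).$$

*With at most $k$ support points, $R(\kappa)$ can be replaced by $\min\{k,u\}/\ell$.*

*Proof.* Let $C=u/\ell$ or $C=\min\{k,u\}/\ell$, as appropriate. By Lemmas 2.3 and 2.4, the ratio is at most $1+(C-1)\big(1-\mathbb E[S]/\mathbb E[T_{1,1}]\big)$. By (2.1), the last factor is at most $\rho$. □

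For comparison with $\kappa^2$, we also give the bound as a power of $\kappa$.

**Corollary 2.6.** *Under the same assumptions, $\mathbb E[T_{1,2}]\le\kappa^{2/e}\,\mathbb E[T_{1,1}]$.*

*Proof.* We show that $R(\kappa)\le\kappa^{2/e}$. Let

$$f(x)=\frac{g(x)}{xg'(x)}=\frac{x-1+e^{-x}}{x^2}=\int_0^1(1-t)e^{-xt}\,dt,$$

which decreases from $1/2$. The derivative of $\log R$ with respect to $\log\kappa$ is $f(u)+f(\ell)$. This equals $2/e$ at $\kappa=1$, and it suffices to show that it never exceeds $2/e$. Its own derivative with respect to $\log\kappa$ is $D(\ell)-D(u)$, where

$$D(x)=-xf'(x)f(x)=f(x)\big((x+2)f(x)-1\big).$$

We have $xD'/D=1+xf'/f+xf''/f'$. The quantities $-xf'/f$ and $-xf''/f'$ are the means of the densities on $v\in[0,x]$ proportional to $(x-v)e^{-v}$ and $v(x-v)e^{-v}$, respectively. Both families increase with $x$ in the likelihood ratio order. So $xD'/D$ is nonincreasing, and $D$ is unimodal. Direct evaluation gives

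$$D(\tfrac12)\approx0.0278,\qquad D(1)\approx0.0381,\qquad D(2)\approx0.0384,\qquad D(3)\approx0.0316.$$

In particular, $D$ increases on $(0,1]$.

If $u\le2$, then $D(u)\ge D(1)\ge D(\ell)$. If $2\le u\le3$, then $\kappa\ge g(2)>8$, so $\ell<1/2$ and $D(u)\ge D(3)>D(\ell)$. Hence $f(u)+f(\ell)\le2/e$ whenever $u\le3$. If $u>3$, then $f(u)+f(\ell)<f(3)+\frac12<0.728<2/e$. □

### 2.3 Matching Lower Bound for Rank Functions

Let $p_1$ have finite support, and let $r$ be an upper semicontinuous rank function on $[0,L)$. This class includes the Gittins rank function of any finite-support distribution with largest point $L$. Such a function is continuous between support points, right-continuous at them, and tends to $0$ just before each one.

Define the *peak* of $r$ to be its least maximizer, or $L$ if $r$ has no maximizer. Let $\mathbb E[T_r]$ be the mean response time under $r$. Let $W$ be the stationary work in the system, so that $\mathbb E[W]=\lambda\mathbb E[S^2]/(2(1-\rho))$.

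In heavy traffic, almost all work is held by jobs waiting at the peak $c$, so there are about $W/m_1(c)$ jobs. A competing policy can hold them at another age $c'$ instead. The next lemma makes this comparison precise.

**Lemma 2.7.** *Let $r$ have peak $c$, and suppose $p_1(L)\ge q>0$. For every $c'\in[0,L)$,*

$$\frac{\mathbb E[T_r]}{\mathbb E[T_{1,1}]}\ge\frac{m_1(c')}{m_1(c)+\frac{(1-\rho)L}{\rho q}}\cdot\frac{\mathbb E[W]}{\mathbb E[W]+2L/q}.$$

*Proof.* We first show that

$$\lambda\mathbb E[T_r]\ge\frac{\mathbb E[W]}{m_1(c)+\frac{1-\rho}{\lambda q}}. \tag{2.7}$$

Suppose $c<L$, and tag an arrival of size greater than $c$. The work it finds is distributed as $W$. At age $c$, it yields to every earlier arrival, by FCFS tie-breaking. It also yields to every later arrival of age less than $c$.

Its response time is therefore at least a busy period started by work $W$ and fed by arrivals of size $\min(S,c)$. That busy period has mean

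$$\frac{\mathbb E[W]}{1-\lambda\mathbb E[\min(S,c)]}=\frac{\mathbb E[W]}{1-\rho+\lambda\bar F_1(c)m_1(c)}.$$

Multiplying by $\lambda\bar F_1(c)$ and using $\bar F_1(c)\ge q$ gives (2.7).

Suppose instead that $c=L$, and tag an arrival of size $L$. For each small $\eta>0$, the function $r$ attains a maximum on $[0,L-\eta]$, and some later age has strictly larger rank. When the tagged job is served at that age, every job present has less than $\eta$ work left.

A busy period contains finitely many jobs, so the total work comes arbitrarily close to $0$ during the tagged job's stay. The job therefore leaves at the end of the busy period. This gives $\mathbb E[T_r]\ge q\,\mathbb E[W]/(1-\rho)$, which is (2.7).

Next we bound the optimum. Split each job into a first stage, up to age $c'$, and a second stage containing the rest. Serve stages nonpreemptively, FCFS within each type, with priority to first stages. If $c'=0$, there are only second stages.

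Let $Q$ be the waiting time of a first stage. It is at most the work found on arrival, so it has finite mean. A first stage waits for the stage in service and for the first stages already queued. By Little's law, $\mathbb E[Q]\le L+\lambda\mathbb E[Q]\,\mathbb E[\min(S,c')]$. The mean number of jobs waiting for their first stage is thus

$$\lambda\mathbb E[Q]\le\frac{\lambda L}{1-\rho+\lambda\bar F_1(c')m_1(c')}\le\frac L{q\,m_1(c')}.$$

Given the observed history, each job waiting for its second stage has mean remaining size $m_1(c')$. So the mean number of such jobs is at most $\mathbb E[W]/m_1(c')$. Adding the job in service and using $m_1(c')\le L/q$,

$$\lambda\mathbb E[T_{1,1}]\le\frac{\mathbb E[W]+2L/q}{m_1(c')}.$$

Combine this with (2.7) and $\lambda\ge\rho/L$. □

We now take $p_2$ close to exponential. Whichever peak a rank function has, we can reweight $p_2$ so that the mean remaining size is at most about $\ell$ there and is about $u$ somewhere else.

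**Theorem 2.8** (Lower bound). *For every $\kappa\ge1$ and $\eta>0$, there are a finite-support distribution $p_2$ and a load $\rho_0<1$ with the following property. For every $\rho\in[\rho_0,1)$ and every upper semicontinuous rank function $r$ with FCFS tie-breaking, some $p_1$ that is $\kappa$-close to $p_2$ has, at load $\rho$,*

$$\mathbb E[T_r]\ge\big(R(\kappa)-\eta\big)\,\mathbb E[T_{1,1}].$$

*In particular, the supremum of $\mathbb E[T_{1,2}]/\mathbb E[T_{1,1}]$ over all $\kappa$-close pairs and all loads is exactly $R(\kappa)$.*

*Proof.* Let $w_-(x)$ equal $\kappa$ for $x\le\ell$ and $1$ otherwise. Let $w_+(x)$ equal $1$ for $x\le u$ and $\kappa$ otherwise. For a standard exponential $Y$, these weights give equality in the second and first lines of (2.6), respectively. That is,

$$\frac{\int_0^\infty xw_-(x)e^{-x}\,dx}{\int_0^\infty w_-(x)e^{-x}\,dx}=\ell,\qquad\frac{\int_0^\infty xw_+(x)e^{-x}\,dx}{\int_0^\infty w_+(x)e^{-x}\,dx}=u. \tag{2.8}$$

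Fix a large integer $N$ and put $L=3N$. Let $p_2(s)\propto e^{-s}$ on the grid $\{1/N,2/N,\dots,L\}$. Given $r$ with peak $c$, set $c'=0$ if $c\ge N$, and $c'=2N$ otherwise. The windows $(c,c+N]$ and $(c',c'+N]$ are disjoint, and the second lies in $(0,L]$. Take $p_1\propto wp_2$, where

$$w(s)=\begin{cases}w_-(s-c)&\text{if }s\in(c,c+N],\\ w_+(s-c')&\text{if }s\in(c',c'+N],\\ 1&\text{otherwise.}\end{cases}$$

For each age $a$, summing over grid points,

$$m_1(a)=\frac{\frac1N\sum_{s>a}(s-a)\,w(s)\,e^{-(s-a)}}{\frac1N\sum_{s>a}w(s)\,e^{-(s-a)}}.$$

At $a=c'$, terms outside the window contribute $O(Ne^{-N})$. The rest form Riemann sums of mesh $1/N$ for the $w_+$ integrals in (2.8), whose integrands have bounded variation. Hence $m_1(c')=u+O(1/N)$.

At $a=c<L$, extending the grid beyond $L$ can only raise the weighted mean. The same estimate then gives $m_1(c)\le\ell+O(1/N)$. This bound is trivial if $c=L$. All implied constants depend only on $\kappa$.

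Apply Lemma 2.7 with $q=p_2(L)/\kappa$. Since $S\ge1/N$, we have $\mathbb E[W]\ge\rho/(2N(1-\rho))$. We obtain a lower bound that does not depend on $r$ and that tends to $(u-O(1/N))/(\ell+O(1/N))$ as $\rho\to1$. Choose $N$ large, and then $\rho_0$ close to $1$.

The last statement follows by taking $r=r_2$ and using Theorem 2.5. □

Since $R'(1)=2/e$, Theorem 2.8 also shows that the exponent in Corollary 2.6 is the smallest possible.

### 2.4 Fixed Load and Support Size

The preceding example uses heavy traffic and many support points. The order $\sqrt\kappa\log\kappa$ already appears at any fixed load, with about $\log\kappa$ points.

**Theorem 2.9.** *Let $\kappa\ge1$, $\rho\in(0,1)$, and $k\ge2$, and put $B=\sqrt\kappa\,\min\{k,1+\log\kappa\}$. Let $R(\kappa,\rho,k)$ be the supremum of $\mathbb E[T_{1,2}]/\mathbb E[T_{1,1}]$ at load $\rho$, over $\kappa$-close pairs with at most $k$ support points. Then*

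$$1-\rho+\frac{\rho B}{484}\le R(\kappa,\rho,k)\le1-\rho+\rho B.$$

*Proof.* We have $g(1+\log\kappa)=1+e\kappa\log\kappa\ge\kappa$, so $u\le1+\log\kappa$. Also $g(x)=x^2\int_0^1ve^{xv}\,dv\le x^2$ on $[0,1]$, so $\ell\ge1/\sqrt\kappa$. The upper bound now follows from Theorem 2.5.

For the lower bound, let $j=\min\{k-1,\,1+\lfloor\log_2\kappa\rfloor\}$ and $t=1/\sqrt\kappa$. Under $p_2$, let $S=t$ with probability $t/2$. Otherwise let $S=t+\min(K,j)$, where $\mathbb P[K=i]=2^{-i}$ for $i\ge1$.

Write $\mu_i=\mathbb E[\min(K,i)]<2$. For $0\le i<j$,

$$m_2(t+i)=\mu_{j-i}\le\mu_j<t+(1-t/2)\mu_j=m_2(0).$$

Since $m_2$ decreases between support points, $m_2(a)<m_2(0)$ for all $a>0$. Therefore, for every $b>0$,

$$J_2(0,b)=\frac{m_2(0)-\bar F_2(b)m_2(b)}{1-\bar F_2(b)}\ge m_2(0).$$

It follows that $r_2(a)\le m_2(a)<r_2(0)$ for all $a>0$. So misspecified Gittins is FCFS.

Let $p_1\propto wp_2$, where $w(t)=\kappa$, $w(t+j)=2^{j-1}/j$, and $w=1$ elsewhere. All these weights lie in $[1,\kappa]$. The sums $A_i=\sum_s s^iw(s)p_2(s)$ satisfy

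$$A_0\ge\frac{\sqrt\kappa}2,\qquad A_1\le\frac12+\sum_{i\ge1}\frac{i+1}{2^i}+\frac{j+1}j\le\frac{11}2,\qquad A_2\ge\frac j2.$$

By the Pollaczek–Khinchine formula and (2.1),

$$\frac{\mathbb E[T_{1,2}]}{\mathbb E[T_{1,1}]}\ge1-\rho+\rho\,\frac{A_0A_2}{2A_1^2}\ge1-\rho+\frac{\rho j\sqrt\kappa}{242}.$$

Finally, $j\ge\frac12\min\{k,1+\log\kappa\}$. □

### 2.5 Tight Sample Bounds for Empirical Gittins

Now let $p_1$ have finite support, and let $p_2$ be the empirical distribution of $n$ independent samples from it. The next theorem is [7, Theorem 2.6] with the dependence on $k$ removed. It also needs a lower bound on only one point mass.

**Theorem 2.10.** *Let $\varepsilon,\delta\in(0,1)$, and suppose the largest support point of $p_1$ has mass at least $q$. If $n\ge\frac{2+\varepsilon}{q\varepsilon^2}\log\frac2\delta$, then with probability at least $1-\delta$, simultaneously at all loads,*

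$$\mathbb E[T_{1,2}\mid p_2]\le\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2\,\mathbb E[T_{1,1}].$$

*Proof.* Let $L$ be the largest support point of $p_1$, and put $Z(t)=\bar F_2(t)/\bar F_1(t)$ for $t<L$. This is the average of the independent martingales $\mathbf 1\{S_i>t\}/\bar F_1(t)$. So $Z$ is a mean-one martingale with finitely many steps, ending at $p_2(L)/p_1(L)$.

Doob's inequality applied to $e^{\pm\theta Z}$ extends the binomial Chernoff bounds for the last value to the whole path:

$$\mathbb P\Big[\sup_{t<L}|Z(t)-1|>\varepsilon\Big]\le2\exp\Big(-\frac{nq\varepsilon^2}{2+\varepsilon}\Big)\le\delta.$$

Outside this event, $p_2$ also has largest point $L$. By (2.2) and (2.3),

$$h(a)=\int_a^L\frac{Z(a)}{Z(t)}\cdot\frac{\bar F_2(t)}{\bar F_2(a)M(a,t)}\,dt\in\Big[\frac{1-\varepsilon}{1+\varepsilon},\frac{1+\varepsilon}{1-\varepsilon}\Big].$$

Now apply Lemma 2.3, which does not require $\kappa$-closeness. □

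**Theorem 2.11.** *Let $0<q\le1/10$, $0<\varepsilon\le1/8$, and $0<\delta<1/4$. Consider a possibly randomized procedure that maps $n$ samples and the load $\rho$ to an upper semicontinuous rank function, used with FCFS tie-breaking. Suppose that for every load, and every distribution on $\{1,2,4\}$ with all masses at least $q$, its output is within a factor $1+\varepsilon$ of optimal with probability at least $1-\delta$. Then*

$$n\ge\frac1{256\,q\varepsilon^2}\log\frac1{4\delta}.$$

*Proof.* Put $\eta=4\varepsilon\le1/2$. Let $p_\pm$ give the sizes $1,2,4$ the masses $1-4q$, $2q(1\mp\eta)$, $2q(1\pm\eta)$. Their mean remaining sizes satisfy

$$m_\pm(0)=1+4q(2\pm\eta)\le2,\qquad m_\pm(1)=2\pm\eta,\qquad m_\pm(2)=2.$$

Let $c$ be the peak of the output. If $c\in[1,2)$, then $m_-(c)\le2-\eta$, and we apply Lemma 2.7 to $p_-$ with $c'=2$. Otherwise $m_+(c)\le2$, and we apply it to $p_+$ with $c'=1$.

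In either case we get a lower bound whose limit as $\rho\to1$ is at least $1+2\varepsilon$. Fix a load at which both bounds exceed $1+\varepsilon$. The event $c\in[1,2)$ then distinguishes $p_+$ from $p_-$, with both error probabilities at most $\delta$.

The Bretagnolle–Huber inequality [13, Section 2.4] says that the two error probabilities of any test based on $n$ samples sum to at least $\frac12\exp(-n\,\mathrm{KL}(p_+\|p_-))$. Here

$$\mathrm{KL}(p_+\|p_-)=4q\eta\log\frac{1+\eta}{1-\eta}\le16q\eta^2=256\,q\varepsilon^2.$$

The bound on $n$ follows. □

**Remark 2.12.** Theorems 2.8 and 2.11 concern one fixed rank function, shared by all jobs, with FCFS tie-breaking. They make no claim about other policies, such as those that keep learning from completed jobs.

## 3. OPEN QUESTION: EXACT CONSTANTS AT FIXED LOAD

Theorems 2.5 and 2.8 determine $\sup_{\rho,k}R(\kappa,\rho,k)$ exactly. For given $\rho$ and $k$, Theorem 2.9 determines the ratio only up to a constant factor.

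Our extremal example compares two widely separated ages. Few jobs reach the later one, so a policy can hold most of the work there only when $\rho$ is very close to $1$. At moderate load, the two reweighted windows would have to lie closer together, where they interfere with each other. We do not know the exact ratio in that regime, or whether a nearly exponential $p_2$ remains the worst case.
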